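\documentclass{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A One-Step Construction of Sparse Incoherent Unions of
Orthonormal Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unions of orthonormal bases with small coherence are useful frames for
sparse recovery. Let $m$ be a product of prime powers, each at least $k$,
let $r<k$, and let $\alpha$ be the largest modulus of an entry of a
$k\times k$ unitary matrix. Sasmal, Jampana and Sastry showed that there
is a union of $m^r$ orthonormal bases in dimension $mk$ with coherence at
most $\min(r\alpha^2,1)$ and density $1/m$. Their proof starts with prime
powers and then recursively composes binary matrices. We define the frame
for all these $m$ by one formula and read the theorem off from one inner
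product, without composition or recursion. The same inner product gives
the exact value of the coherence.
\end{abstract}

\section{Introduction}
Unit vectors $\phi_1,\dots,\phi_M$ in $\mathbb{C}^d$ form a unit norm
tight frame when
\[
\sum_{n=1}^{M}|\langle z,\phi_n\rangle|^2=\frac{M}{d}\,\|z\|^2
\qquad\text{for all } z\in\mathbb{C}^d .
\]
By Parseval's identity, every union of orthonormal bases is such a frame.
In compressed sensing one wants many bases, small inner products between
them~\cite{GN,Tropp}, and few nonzero entries.

Several constructions obtain these properties by controlling how the
supports of the vectors overlap. Wocjan and Beth~\cite{WB} placed the
vectors of a Hadamard matrix on the lines of a net to obtain mutually
unbiased bases in square dimensions; see~\cite{KMR} for later work with
resolvable designs. DeVore~\cite{DeVore} used graphs of polynomials over
a finite field as the supports of a binary sensing matrix. Sasmal,
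Jampana and Sastry~\cite{SJS} placed a unitary matrix on polynomial
supports and reached composite sizes. Their main
result~\cite[Theorem~V.4]{SJS} is the one quoted in the
abstract.\footnote{See also their journal article~\cite{SJSj}. Its full
text was not available to us, and our comparisons refer to~\cite{SJS}
and~\cite{GES}.}

The proof in~\cite{SJS} has several stages. It builds a family of binary
matrices for each prime power, and merges two families by a composition
lemma imported from~\cite{SNSJ}. It then shows that composition
distributes over concatenation, iterates over the factors of $m$, and
inserts the unitary matrix. The same authors later developed the binary
part through generalized Euler squares~\cite[Sections~6--9]{GES}, again
merging two factors at a time.

In this paper we give a direct proof. We take polynomials over a product
of finite fields from the start, so that supports can be compared by
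subtracting polynomials. Unit length, orthogonality and incoherence then
follow by asking whether the difference is zero, a nonzero constant, or
nonconstant. This removes the intermediate binary matrices, both
composition lemmas and the recursion. The only algebra used is that a
field of each prime power order exists, and that a nonzero polynomial of
degree at most $r$ over a field has at most $r$ roots.

The frames are in substance those of~\cite{SJS}, and the ingredients are
classical. Products of Latin squares and orthogonal arrays go back to
MacNeish~\cite{MacNeish} and Bush~\cite{Bush}. Evaluating polynomials at
points with invertible differences is the usual definition of a
Reed--Solomon code over a ring~\cite{QBC}. Our contribution is the direct
proof and the exact coherence formula that comes with it.

Section~\ref{sec:basic} fixes the terminology.
Section~\ref{sec:cons} contains the construction and the whole proof.
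Section~\ref{sec:exact} determines the coherence exactly.

\section{Basics of Coherence and Density}
\label{sec:basic}
A frame is identified with the matrix $\Phi$ having the frame vectors as
columns. When these have unit length, the coherence of $\Phi$ is
\[
\mu_\Phi=\max_{n\neq n'}|\langle\phi_n,\phi_{n'}\rangle| ,
\]
which is at most $1$ by the Cauchy--Schwarz inequality. Inner products
are linear in the first argument. The density $\rho(A)$ of a matrix $A$
is the fraction of its entries that are nonzero.

\section{Construction for General Sizes}
\label{sec:cons}
Let $m=p_1\cdots p_t$, where the $p_s$ are prime powers, not necessarily
coprime. Let $0\le r<k\le\min_s p_s$, and let $U=(u_{ij})$ be a
$k\times k$ unitary matrix. The ring
\[
R=\mathbb{F}_{p_1}\times\cdots\times\mathbb{F}_{p_t},
\]
with coordinatewise operations, has $m$ elements. Since each factor has
at least $k$ elements, we can choose $a_1,\dots,a_k\in R$ so that any two
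of them differ in every coordinate.

Write the standard basis of $\mathbb{C}^{mk}$ as $e_{i,y}$, with
$1\le i\le k$ and $y\in R$. For each polynomial
$f=c_0+c_1x+\dots+c_rx^r$ over $R$ and each $1\le j\le k$, put
\begin{equation}
\label{eq:def}
\phi_{f,j}=\sum_{i=1}^{k}u_{ij}\,e_{i,f(a_i)} .
\end{equation}
Thus $\phi_{f,j}$ is the $j$th column of $U$ written along the graph of
$f$. Let $\Phi$ be the $mk\times(mk\cdot m^r)$ matrix with these columns.

\begin{theorem}
\label{thm:main}
Let $\alpha=\max_{i,j}|u_{ij}|$. Then $\Phi$ is a union of $m^r$
orthonormal bases, $\mu_\Phi\le\min(r\alpha^2,1)$, and
$\rho(\Phi)=\rho(U)/m\le 1/m$. Moreover, there is a union of $m^r$
orthonormal bases of $\mathbb{C}^{mk}$ with the same coherence bound and
density exactly $1/m$.
\end{theorem}

\begin{proof}
By~\eqref{eq:def},
\begin{equation}
\label{eq:gram}
\langle\phi_{f,j},\phi_{g,l}\rangle
=\sum_{i\,:\,(f-g)(a_i)=0}u_{ij}\,\overline{u_{il}} .
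\end{equation}
There are three cases.
\begin{enumerate}
\item If $f-g=0$, the sum runs over all $i$. It equals $\delta_{jl}$
because $U$ is unitary.
\item If $f-g$ is a nonzero constant, the sum is empty.
\item If $f-g$ is nonconstant, then in some coordinate $s$ it is a
nonzero polynomial of degree at most $r$ over $\mathbb{F}_{p_s}$. The
$a_i$ are distinct in that coordinate, so the sum has at most $r$ terms.
Its modulus is therefore at most $r\alpha^2$.
\end{enumerate}
Group the columns according to $(c_1,\dots,c_r)$. This gives $m^r$ groups
of $mk$ columns, and each group is an orthonormal basis by cases 1 and 2.
Case 3 and $\mu_\Phi\le1$ give the coherence bound.

The vector $\phi_{f,j}$ has as many nonzero entries as the $j$th column
of $U$ and is $m$ times as long, so $\rho(\Phi)=\rho(U)/m$. For the last
assertion, use the unitary Fourier matrix in place of $U$. All its
entries have modulus $k^{-1/2}$, and $k^{-1/2}\le\alpha$ because the
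columns of $U$ have unit length.
\end{proof}

\begin{remark}
The last step is needed only to obtain the density $1/m$ stated
in~\cite{SJS} when $U$ has a zero entry, in which case $\Phi$ itself is
sparser. If $U$ is real, so is $\Phi$. As in~\cite{SJS}, the Fourier
matrix gives $\mu_\Phi\le r/k$, and the discrete cosine matrix gives a
real frame with $\mu_\Phi\le 2r/k$. Each basis may also use its own
unitary matrix: the three cases are unchanged, with $\alpha$ the largest
modulus in any of the matrices.
\end{remark}

\subsection{Mutually unbiased bases}
The special case in~\cite[Section~IV-A]{SJS}, which is also covered
by~\cite{WB}, can be read from~\eqref{eq:gram}. Take $R=\mathbb{F}_p$,
$k=p$, $r=1$, and $|u_{ij}|=p^{-1/2}$ for all $i,j$. The $a_i$ exhaust
the field, so the sum in case 3 has exactly one term, of modulus $1/p$.
Hence $\Phi$ consists of $p$ mutually unbiased bases of
$\mathbb{C}^{p^2}$.

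\section{Exact Coherence of the Construction}
\label{sec:exact}
Identity~\eqref{eq:gram} also shows that the coherence is the largest
energy carried by $r$ entries of one column of $U$.

\begin{corollary}
For $r\ge1$, the matrix defined by~\eqref{eq:def} satisfies
\begin{equation}
\label{eq:exact}
\mu_\Phi=\max_{1\le j\le k}\;
\max_{\substack{I\subseteq\{1,\dots,k\}\\|I|=r}}\;
\sum_{i\in I}|u_{ij}|^2 .
\end{equation}
\end{corollary}

\begin{proof}
Call the right side $\beta$. For distinct columns, the
sum~\eqref{eq:gram} either vanishes or has at most $r$ terms, so the
Cauchy--Schwarz inequality gives $\mu_\Phi\le\beta$. Conversely, let $j$
and $I$ attain $\beta$, and put $f=\prod_{i\in I}(x-a_i)$. This monic
polynomial of degree $r$ vanishes at $a_i$ for $i\in I$ and, by case 3,
at no other $a_i$. Hence $\langle\phi_{f,j},\phi_{0,j}\rangle=\beta$.
\end{proof}

\begin{remark}
The $k$ squared moduli in a column of $U$ add up to $1$. For $1\le r<k$,
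the $r$ largest add up to at least $r/k$, with equality precisely when
all $k$ are equal. Thus $\mu_\Phi\ge r/k$ for every $U$, and equality
holds if and only if $\sqrt{k}\,U$ is a complex Hadamard matrix.
\end{remark}

\section{Conclusion}
The theorem of Sasmal, Jampana and Sastry follows, for prime power and
composite $m$ together, from the definition~\eqref{eq:def} and the inner
product~\eqref{eq:gram}. The same two formulas determine the density and
the coherence exactly, and show that complex Hadamard matrices are the
inputs that minimize the coherence of this construction.

\begin{thebibliography}{12}
\bibitem{GN}
R.~Gribonval and M.~Nielsen, ``Sparse representations in unions of
bases,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, pp.~3320--3325, 2003.

\bibitem{Tropp}
J.~A.~Tropp, ``Greed is good: Algorithmic results for sparse
approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50,
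pp.~2231--2242, 2004.

\bibitem{WB}
P.~Wocjan and T.~Beth, ``New construction of mutually unbiased bases in
square dimensions,'' arXiv:quant-ph/0407081, 2004.

\bibitem{KMR}
A.~Kumar, S.~Maitra and S.~Roy, ``Almost perfect mutually unbiased bases
that are sparse,'' arXiv:2402.03964, 2024.

\bibitem{DeVore}
R.~A.~DeVore, ``Deterministic constructions of compressed sensing
matrices,'' \emph{J. Complexity}, vol.~23, pp.~918--925, 2007.

\bibitem{SJS}
P.~Sasmal, P.~Jampana and C.~S.~Sastry, ``Construction of structured
incoherent unit norm tight frames,'' arXiv:1707.00261, 2017.

\bibitem{SJSj}
P.~Sasmal, P.~Jampana and C.~S.~Sastry, ``Construction of highly
redundant incoherent unit norm tight frames as a union of orthonormal
bases,'' \emph{J. Complexity}, vol.~54, 2019,
doi:10.1016/j.jco.2019.03.001.

\bibitem{GES}
P.~Sasmal, P.~Jampana and C.~S.~Sastry, ``Sparse recovery guarantees for
block orthogonal binary matrices constructed via generalized Euler
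squares,'' arXiv:1907.07396, 2019.

\bibitem{SNSJ}
P.~Sasmal, R.~R.~Naidu, C.~S.~Sastry and P.~Jampana, ``Composition of
binary compressed sensing matrices,'' \emph{IEEE Signal Process. Lett.},
vol.~23, pp.~1096--1100, 2016.

\bibitem{MacNeish}
H.~F.~MacNeish, ``Euler squares,'' \emph{Ann. of Math.}, vol.~23,
pp.~221--227, 1922.

\bibitem{Bush}
K.~A.~Bush, ``A generalization of a theorem due to MacNeish,''
\emph{Ann. Math. Statist.}, vol.~23, pp.~293--295, 1952.

\bibitem{QBC}
G.~Quintin, M.~Barbier and C.~Chabot, ``On generalized Reed--Solomon
codes over commutative and noncommutative rings,'' \emph{IEEE Trans.
Inf. Theory}, vol.~59, pp.~5882--5897, 2013.
\end{thebibliography}
\end{document}
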